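# Stability and Extinction Rates at the Invasion Threshold of the Discrete-time Networked Bivirus SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discrete-time networked competitive bivirus susceptible-infected-susceptible (SIS) model, with strongly connected layers and the usual bound on the sampling period. We suppose that virus 1 is endemic and that virus 2 is exactly at its invasion threshold, and ask whether, and how fast, virus 2 dies out. Locally, it either invades, is neutral along an arc of coexistence equilibria, or decays like $k^{-1/p}$ for a positive integer $p$. We show that every $p$ occurs, and that the least number of nodes needed is $\Theta(\log p)$. On $n$ nodes, the largest $p$ lies between $3^{\lfloor (n-2)/3\rfloor}$ and $3^n-2^{n+1}+1$. Exponentially large $p$ also occurs on weighted undirected networks in which one healing rate differs from the others. Finally, for rational parameters and a given rational single-virus equilibrium, deciding asymptotic stability is polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit.

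## I. Introduction

Much of the value of an epidemic model lies in its thresholds, which tell us how much healing is needed to remove a virus. It is then natural to ask what happens when exactly that much is supplied. For one SIS virus on a strongly connected network, the answer does not depend on the network: at the epidemic threshold the virus dies out [2], at a rate inversely proportional to time (see, e.g., [9]).

Competing viruses have a second threshold, at which one virus becomes able to invade the endemic state of the other. Bivirus SIS models have been studied in continuous time [3]–[6], [9] and in discrete time [1], [7], [8], and local stability on either side of the invasion threshold is understood. Less is known at the threshold itself. Gracy, Liu, Başar and Uribe [1, Theorem 4] assert that the single-virus equilibrium is still asymptotically stable there, but their proof treats only the strict inequality. Special networks with lines of equilibria appear in [4], [5]. The center manifold criterion of Boldin [10] applies when its first coefficient is nonzero. To our knowledge, it has not been asked how degenerate the threshold can be, or how slowly the losing virus can disappear. We obtain the following answers.

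i) Stability at the threshold is decided by an order $p$ and a sign, and extinction, when it occurs, follows the law $k^{-1/p}$; see Theorem 1. Instability occurs already on two nodes; see Section VII.

ii) A finite order is at most $3^n-2^{n+1}+1$; see Theorem 2.

iii) Every order $p$ occurs, with either sign, on $O(\log p)$ nodes. The networks are arbitrarily close to uniform mixing, and in the stable case virus 1 wins whenever it is initially present; see Theorem 3. Extinction can take doubly exponential time; see Corollary 1.

iv) Exponentially large orders occur on weighted undirected networks with one exceptional healing rate; see Theorem 4.

v) For rational data that include the equilibrium, deciding asymptotic stability is equivalent to PosSLP; see Theorem 5.

Item i) rests on a standard reduction. The main contributions are items iii)–v).

### Paper Outline

Section II gives the model and the questions. Section III classifies the behavior at the threshold and bounds the order. Sections IV and V construct directed and undirected networks of large order, and Section VI treats the decision problem. Exact examples are in Section VII, and Section VIII concludes.

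### Notations and Preliminaries

The vectors $\mathbf 0$ and $\mathbf 1$ have all entries $0$ and $1$, and $e_i$ is the $i$th unit vector. The relations $a\le b$ and $a\ll b$ are entrywise weak and strict inequality. The spectral radius is $\rho(\cdot)$. Superscripts on $B,D,\beta,\delta,g$ label the virus. We use the Perron–Frobenius theorem freely, together with this consequence: if $G$ is irreducible with nonpositive off-diagonal entries, and $Gu\gg\mathbf 0$ for some $u\gg\mathbf 0$, then $G^{-1}$ exists and has positive entries.

## II. Problem Formulation

### A. Model

Let $x_i$ and $y_i$ be the fractions of node $i$ infected with virus 1 and virus 2. Let $B^\ell=[\beta^\ell_{ij}]$ and $D^\ell=\operatorname{diag}(\delta^\ell_i)$ contain the infection and healing rates. With $z=(x,y)$ and $S=S(z)=I-\operatorname{diag}(x+y)$, the model of [1], [7] is

$$z(k+1)=f(z(k)),\qquad f(z)=z+hg(z),\qquad g=\begin{bmatrix}g^1\\ g^2\end{bmatrix}=\begin{bmatrix}(SB^1-D^1)x\\ (SB^2-D^2)y\end{bmatrix}.\tag{1}$$

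The state space is $\mathcal D=\{(x,y):x,y\ge\mathbf 0,\ x+y\le\mathbf 1\}$. Stability is always meant relative to $\mathcal D$.

### B. Assumptions

The first two assumptions are those of [1, Theorem 4].

**Assumption 1.** There are $n\ge2$ nodes. For $\ell=1,2$, all $\delta_i^\ell$ are positive, $B^\ell$ is nonnegative and irreducible, and $\rho((D^\ell)^{-1}B^\ell)>1$.

**Assumption 2.** The sampling period satisfies $h>0$ and $h\delta_i^\ell+h\sum_j(\beta^1_{ij}+\beta^2_{ij})\le1$ for all $i,\ell$.

Under Assumption 1 there are unique single-virus endemic equilibria $E=(\bar x,\mathbf 0)$ and $(\mathbf 0,\bar y)$, with $\mathbf 0\ll\bar x,\bar y\ll\mathbf 1$ [2]. The Jacobian of $g$ at $E$ is

$$J=\begin{bmatrix}M_1&-\operatorname{diag}(B^1\bar x)\\0&M_2\end{bmatrix},\qquad \begin{aligned}M_1&=S(E)B^1-D^1-\operatorname{diag}(B^1\bar x),\\ M_2&=S(E)B^2-D^2.\end{aligned}$$

The equilibrium $E$ is exponentially stable if $\rho(I+hM_2)<1$ and unstable if $\rho(I+hM_2)>1$. Our subject is the remaining case.

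**Assumption 3** (invasion threshold). $\rho(I+hM_2)=1$.

### C. Technical preliminaries

Write $(x,y)\preceq(x',y')$ if $x\ge x'$ and $y\le y'$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*i) The map $f$ sends $\mathcal D$ into itself and preserves $\preceq$.*

*ii) The orbit of $(x,\mathbf 0)$ converges to $E$ if $x\neq\mathbf 0$. The orbit of $(\mathbf 0,y)$ converges to $(\mathbf 0,\bar y)$ if $y\ne\mathbf 0$.*

*iii) If $x(0)\ne\mathbf 0$, then $x(k)\ne\mathbf 0$ for all $k$, and $x(k)\gg\mathbf 0$ for large $k$. The same holds for $y$.*

For i), see [7, Lemma 1] and [1, Proposition 1]. For ii), see [13, Theorem 1]. Statement iii) follows from irreducibility, because $h\delta_i^\ell<1$ and $S$ has a positive diagonal after one step.

Since $M_1\bar x\ll\mathbf 0$ and $I+hM_1\ge0$, the entries of $M_1^{-1}$ are negative and $\rho(I+hM_1)<1$. The matrix $I+hM_2$ is primitive. Under Assumption 3, its eigenvalue $1$ is therefore simple, and its other eigenvalues lie in the open unit disc. Fix $v,\bar w\gg\mathbf 0$ with $M_2\bar w=\mathbf 0$, $v^\top M_2=\mathbf 0^\top$ and $v^\top\bar w=1$.

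### D. Problem Statements

For system (1) at the invasion threshold, we consider four questions.

i) When is $E$ stable, and how fast does virus 2 then die out?

ii) How slow can the decay be on $n$ nodes?

iii) Does slow decay require directed contacts?

iv) How hard is it to decide stability?

## III. Analysis of the boundary equilibrium at the invasion threshold

We first ask by what amount $\mu$ the healing rates of virus 2 must be lowered to sustain it at level $v^\top y=t$. For $U=(x,w,\mu)$, define

$$H(U,t)=\Big(g^1(x,tw),\ \big(S(x,tw)B^2-D^2+\mu I\big)w,\ v^\top w-1\Big).$$

At $U_0=(\bar x,\bar w,0)$ we have $H(U_0,0)=0$ and

$$\partial_UH(U_0,0)=\begin{bmatrix}M_1&0&0\\-\operatorname{diag}(B^2\bar w)&M_2&\bar w\\0&v^\top&0\end{bmatrix}.\tag{2}$$

This matrix is invertible, because $0$ is a simple eigenvalue of $M_2$. Hence the real or complex zeros of $H$ near $(U_0,0)$ form one analytic branch $U(t)=(\tilde x(t),w(t),\mu(t))$. This is the usual construction of bifurcation from a simple eigenvalue [14]. The curve $\gamma(t)=(\tilde x(t),tw(t))$ satisfies

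$$g(\gamma(t))=-t\mu(t)\,(\mathbf 0,w(t)).\tag{3}$$

Define the **order** $p\ge 1$ by $\mu(t)=\mu_pt^p+O(t^{p+1})$ with $\mu_p\ne0$, and put $p=\infty$ if $\mu\equiv0$. Neither $p$ nor the sign of $\mu_p$ depends on $h$ or on the scaling of $v$. Differentiation gives

$$\tilde x'(0)=M_1^{-1}\operatorname{diag}(B^1\bar x)\bar w\ll\mathbf 0,\qquad \mu'(0)=v^\top\operatorname{diag}(B^2\bar w)\big(\bar w+\tilde x'(0)\big).\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold for system (1).*

*i) If $p<\infty$ and $\mu_p>0$, then $E$ is asymptotically stable. Every orbit that converges to $E$ and has $y(0)\neq\mathbf 0$ satisfies*

$$\lim_{k\to\infty}(hp\mu_pk)^{1/p}\,y(k)=\bar w.\tag{5}$$

*ii) If $p<\infty$ and $\mu_p<0$, then $E$ is unstable. It has a neighborhood in which no orbit with $y(0)\ne\mathbf 0$ remains.*

*iii) If $p=\infty$, then $E$ is stable but not asymptotically stable, and is the endpoint of an arc of coexistence equilibria.*

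*Proof:* Suppose first that $\mu(t)\ge0$ for small $t>0$. Then $f(\gamma(t))\preceq\gamma(t)$ by (3). Direct substitution gives $f((1+t)\bar x,\mathbf 0)\succeq((1+t)\bar x,\mathbf 0)$. By Lemma 1, the boxes

$$\{(x,y):\tilde x(t)\le x\le(1+t)\bar x,\ \mathbf 0\le y\le tw(t)\}$$

are positively invariant. By (4), they form a neighborhood basis of $E$ in $\mathcal D$. This proves stability in cases i) and iii). In case iii) the points $\gamma(t)$ are equilibria, which completes that case.

Now let $p<\infty$. Take an orbit with $y(0)\ne\mathbf 0$ that stays within a small distance $\eta$ of $E$. The implied constants below depend neither on the orbit nor on $\eta$. Put

$$t_k=v^\top y(k)>0,\qquad \zeta_k=z(k)-\gamma(t_k)\in V:=\{(x,y):v^\top y=0\}.$$

The space $V$ is $J$-invariant, and $I+hJ$ has spectral radius less than $1$ on it. Choose a norm in which this restriction has norm $\lambda<1$.

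The function $v^\top g^2(z)=v^\top\operatorname{diag}(\bar x-x-y)B^2y$ is a quadratic form in $z-E$. Since $y(k)\ge\mathbf 0$, we have $y(k)=O(t_k)$. Together with (3), these facts give

$$t_{k+1}=t_k(1+O(\eta)),\qquad t_{k+1}=t_k-ht_k\mu(t_k)+O\big((t_k+\|\zeta_k\|)\|\zeta_k\|\big).\tag{6}$$

Let $\Pi$ be the projection onto $V$ along $\gamma'(0)$. Then

$$\zeta_{k+1}=\Pi\big[f(z(k))-f(\gamma(t_k))\big]+h\Pi g(\gamma(t_k))-\Pi\big[\gamma(t_{k+1})-\gamma(t_k)\big].$$

The first term is $(I+hJ)\zeta_k+O(\eta\|\zeta_k\|)$, and the second is $O(t_k^{p+1})$. The third is $O(\eta|t_{k+1}-t_k|)$, since $\Pi\gamma'(0)=0$. Hence

$$\|\zeta_{k+1}\|\le(\lambda+O(\eta))\|\zeta_k\|+O(t_k^{p+1}).$$

By (6), the ratios $r_k=\|\zeta_k\|/t_k^{p+1}$ satisfy $r_{k+1}\le(\lambda+O(\eta))r_k+O(1)$. For small $\eta$, they are therefore eventually bounded by a constant independent of the orbit. Thus, for large $k$,

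$$t_{k+1}=t_k-h\mu_pt_k^{p+1}\big(1+O(t_k)\big).$$

Take $\eta$ so small that the last factor exceeds $1/2$. If $\mu_p<0$, then $t_k\to\infty$, a contradiction which proves ii). If $\mu_p>0$, then $t_k\to0$, $\zeta_k\to0$ and $t_{k+1}^{-p}-t_k^{-p}\to hp\mu_p$. Since $y(k)=t_k(\bar w+O(t_k))$, statement i) follows. $\square$

**Remark 1.** The order is also a critical exponent. In case i), lowering the healing rates of virus 2 by a small $\nu>0$ creates a coexistence equilibrium with $y\sim(\nu/\mu_p)^{1/p}\bar w$. This concerns only the zeros of $g$, so it holds for the continuous-time model as well.

To bound $p$ we use Bernstein's theorem [15]. It states that $N$ polynomials in $N$ variables have at most as many isolated common zeros in $(\mathbb C\setminus\{0\})^N$ as the mixed volume of their Newton polytopes. The mixed volume is multilinear and monotone, and equals $1$ for $N$ copies of the unit simplex. It vanishes if a polytope of dimension $d$ occurs more than $d$ times.

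**Theorem 2.** *Let Assumptions 1–3 hold for system (1). If $p<\infty$, then $p\le3^n-2^{n+1}+1$.*

*Proof:* For small $\nu\ne0$, the equation $\mu(t)=\nu$ has $p$ distinct small nonzero complex roots. The corresponding points $\gamma(t)$ give $p$ distinct solutions, with no zero coordinate, of

$$s_i(B^1x)_i=\delta_i^1x_i,\qquad s_i(B^2y)_i=(\delta_i^2-\nu)y_i,\qquad s_i+x_i+y_i=1\qquad(1\le i\le n).$$

These solutions are isolated. Indeed, any nearby solution gives a zero of $H$ on setting $t=v^\top y$ and $w=y/t$, and so lies on the branch.

Let $T$ be the unit simplex in the exponent space $\mathbb R^{3n}$. Let $T_x$ and $T_y$ be its $(n-1)$-dimensional faces spanned by the exponents of the $x_j$ and of the $y_j$. Let $I_i$ be its edge from $0$ to the exponent of $s_i$. The three Newton polytopes at node $i$ lie in $T_x+I_i$, $T_y+I_i$ and $T$.

Expand the mixed volume by multilinearity. Each term is at most $1$. A nonzero term cannot use $I_i$ twice, so at each node it chooses $(T_x,T_y)$, $(I_i,T_y)$ or $(T_x,I_i)$. It cannot use $T_x$ or $T_y$ at all $n$ nodes, so the last two choices must both occur. This leaves $3^n-2\cdot2^n+1$ terms. $\square$

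## IV. Every order $p$ occurs on $O(\log p)$ nodes

System (1) has only $O(n^2)$ parameters, so one might expect the bound of Theorem 2 to be far too large. We show that exponential growth does occur. We start from a network with a curved arc of equilibria, a variant of the lines of equilibria in [4], [5]. Its nodes are wired so that a linear form vanishes to high order along the arc, and we then perturb virus 2 by that form.

Fix $n\ge2$ and $\varepsilon\in(0,\frac12]$. Put $\Lambda=\operatorname{diag}(1-\varepsilon,1,\dots,1)$ and $\Gamma_\theta=(1-\theta)I+\theta\Lambda$. Let

$$A=\tfrac2n\mathbf 1\mathbf 1^\top+C,\qquad C\mathbf 1=\mathbf 0,\qquad |C_{ij}|\le\varepsilon/n.\tag{7}$$

**Lemma 2.** *There is an analytic $u:[0,1]\to\mathbb R^n$ with $u(0)=\frac12\mathbf 1$, $\mathbf 0\ll\Gamma_\theta u\ll\mathbf 1$ and*

$$u=S_\theta Au,\qquad S_\theta:=I-\operatorname{diag}(\Gamma_\theta u).\tag{8}$$

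*Every entry of $u(\theta)$ is increasing, and every entry of $(1-\theta)u(\theta)$ is decreasing.*

*Proof:* Equation (8) says that $\Gamma_\theta u$ is the endemic equilibrium of one virus with unit healing rates and infection matrix $\Gamma_\theta A\Gamma_\theta^{-1}$. This matrix is positive with spectral radius $2$, so $u(\theta)$ exists and is unique. At $\theta=0$ it equals $\frac12\mathbf 1$.

The Jacobian of $u-S_\theta Au$ with respect to $u$ is $G=I-S_\theta A+\operatorname{diag}(Au)\Gamma_\theta$. Since $Gu=\operatorname{diag}(Au)\Gamma_\theta u\gg\mathbf 0$, the inverse of $G$ is positive, and $u$ is analytic. Differentiating (8) gives

$$Gu'=\varepsilon u_1(Au)_1e_1,\qquad G\big(u-(1-\theta)u'\big)=\operatorname{diag}(Au)\Lambda u.$$

Both right-hand sides are nonnegative and nonzero, which proves the last claim. $\square$

Put $\sigma(r)=r/(1+r)$. Then (8) reads

$$u_i=\sigma((Au)_i)\quad(i\ge2),\qquad u_1-\sigma((Au)_1)=\varepsilon\theta\,u_1\,\sigma((Au)_1).\tag{9}$$

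Call $c\in\mathbb R^n$ a *signal* if $c^\top\mathbf 1=0$, and write $\hat c(\theta)=c^\top u(\theta)$. Note that $\hat c(0)=0$. For a signal with $\|c\|_\infty\le\varepsilon/n$, consider the network

$$D^1=D^2=I,\qquad B^1=A,\qquad B^2=\Lambda(A-\mathbf 1c^\top)\Lambda^{-1}.\tag{10}$$

Both infection matrices are positive with spectral radius $2$, and $|n\beta_{ij}^\ell-2|\le8\varepsilon$. We have $\bar x=\frac12\mathbf 1$ and $M_2\Lambda\mathbf 1=\mathbf 0$. Hence Assumptions 1–3 hold for $0<h\le1/14$. By (8), the arc $\chi(\theta)=((1-\theta)u,\ \theta\Lambda u)$ lies in $\mathcal D$ and satisfies

$$g(\chi(\theta))=\big(\mathbf 0,\ -\theta\,\hat c(\theta)\,S_\theta\Lambda\mathbf 1\big).\tag{11}$$

**Lemma 3.** *If $\hat c(\theta)=\alpha\theta^q+O(\theta^{q+1})$ with $\alpha\ne0$, then network (10) has order $q$, and $\mu_q$ has the sign of $\alpha$.*

*Proof:* Near $0$, the relation $t=\theta\,v^\top\Lambda u(\theta)$ is an analytic change of parameter with positive derivative. Put $U^*(t)=((1-\theta)u,\ \Lambda u/v^\top\Lambda u,\ 0)$. Then $U^*(0)=U_0$ and

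$$H(U^*(t),t)=\big(\mathbf 0,\ g^2(\chi(\theta))/t,\ 0\big)=O(t^q).$$

Since (2) is invertible, $U-U^*=O(t^q)$ and

$$\partial_UH(U_0,0)(U-U^*)=-H(U^*,t)+O(t^{q+1}).$$

The first block row gives

$$\tilde x(t)=(1-\theta)u(\theta)+O(t^{q+1}).\tag{12}$$

Multiplying the second block row by $v^\top$ and using (11) then gives $\mu(t)=\hat c(\theta)+O(t^{q+1})$. $\square$

We now choose the rows of $C$. Put $\kappa=\varepsilon/(9n)$, $\xi=\frac2n\mathbf 1^\top u$ and $r=1+\xi$. If row $i\ge2$ of $C$ is the signal $a$, then (9) gives

$$u_i=1-\frac1{r+\hat a},\qquad r+\hat a=1+(Au)_i>1.$$

Let rows $1$ and $2$ be zero. We use three constructions.

*Seed.* The signal $c_0=\kappa(e_1-e_2)$ satisfies

$$\hat c_0=\kappa\varepsilon\,\theta\,u_1u_2.\tag{13}$$

*Product.* Given signals $a,b$, assign the rows $a,b,a+b$ to three unused nodes $i,j,l$. The signal $a*b=\kappa(e_i+e_j-e_l-e_2)$ satisfies

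$$\widehat{a*b}=\frac{\kappa\,(2r+\hat a+\hat b)}{r(r+\hat a)(r+\hat b)(r+\hat a+\hat b)}\;\hat a\,\hat b.\tag{14}$$

The fraction is positive on $[0,1]$ and equals $\kappa/4$ at $\theta=0$.

*Cube.* Given a signal $a$, assign the rows $a,2a,3a$ to three unused nodes $i,j,l$. The signal $d=\kappa(3e_i-3e_j+e_l-e_2)$ satisfies

$$\hat d=\frac{6\kappa}{r(r+\hat a)(r+2\hat a)(r+3\hat a)}\;\hat a^3.\tag{15}$$

Rows that are never assigned are zero. Each output signal has entries of modulus at most $3\kappa$. The rows built from these signals therefore have entries of modulus at most $9\kappa$, and (7) holds. The functions $u$ and $r$ depend on the whole of $C$. There is no circularity, because (13)–(15) are exact identities for the completed matrix.

**Theorem 3.** *Let $p\ge1$ be an integer and $\varepsilon\in(0,\frac12]$. Suppose that $n\ge2+6\lfloor\log_2p\rfloor$, or that $p=3^m$ and $n\ge3m+2$. There are two networks on $n$ nodes with $D^1=D^2=I$, $\rho(B^1)=\rho(B^2)=2$ and $|n\beta^\ell_{ij}-2|\le8\varepsilon$, which satisfy Assumptions 1–3 for all $0<h\le1/14$ and have order $p$. In the first, $E$ is unstable. In the second, $E$ is asymptotically stable and attracts every orbit with $x(0)\ne\mathbf 0$, so that (5) holds whenever both viruses are initially present.*

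*Proof:* Starting from $c_0$, binary exponentiation takes at most $2\lfloor\log_2p\rfloor$ products to give a signal $c$ such that $\hat c$ is $\theta^p$ times a positive analytic function on $[0,1]$. If $p=3^m$, then $m$ cubes suffice. Use $-c$ in (10) for the first network and $c$ for the second. Lemma 3 and Theorem 1 give all claims except global attraction in the second network.

Let $0<\theta<1$. By (11), applying $f$ to $\chi(\theta)$ fixes $x$ and strictly lowers every entry of $y$. A second application therefore strictly raises every entry of $x$. By Lemma 1, the orbit of $\chi(\theta)$ is decreasing for $\preceq$, and $f(f(\chi(\theta)))\preceq\chi(\theta)$ holds strictly in every coordinate.

This orbit converges to a fixed point $z^*\preceq\chi(\theta)$. Let $\theta^*\in[0,\theta]$ be the least number with $z^*\preceq\chi(\theta^*)$. If $\theta^*>0$, then $z^*\preceq f(f(\chi(\theta^*)))$, so $z^*\preceq\chi(\theta^*)$ holds strictly in every coordinate. This contradicts minimality. Hence $z^*\preceq\chi(0)=E$, and Lemma 1 ii) gives $z^*=E$.

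For $\theta=1$, (11) shows in the same way that the orbit of $(\mathbf 0,\Lambda u(1))$ decreases. Its limit is $(\mathbf 0,\bar y)$, so $\bar y\ll\Lambda u(1)$.

Now take any orbit with $x(0)\ne\mathbf 0$, and compare it with the orbit of $(\mathbf 0,y(0))$. By Lemma 1, at some time $k$ we have $y(k)\ll\Lambda u(1)$ and $x(k)\gg\mathbf 0$. Thus

$$(x(k),\mathbf 0)\preceq z(k)\preceq\chi(\theta)$$

for some $\theta<1$ close to $1$. Both bounding orbits converge to $E$, and hence so does the given orbit. $\square$

By Theorems 2 and 3, the largest finite order $p_n$ on $n$ nodes satisfies

$$3^{\lfloor(n-2)/3\rfloor}\le p_n\le3^n-2^{n+1}+1,$$

and the least number of nodes that supports the decay law $k^{-1/p}$ is $\Theta(\log p)$. The slowness is also visible far from $E$, and it does not require rates with many digits.

**Corollary 1.** *Let $m\ge0$, $n=3m+2$ and $0<h\le1/14$. There is a network with unit healing rates and infection rates that are integer multiples of $1/(36n)$, in which virus 2 dies out whenever $x(0)\ne\mathbf 0$, but one such orbit satisfies*

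$$y(k)\ge\tfrac1{16}\mathbf 1\qquad\text{for all }k\le 2^{3^m}/(8h).$$

*Proof:* Take the second network of Theorem 3, built from $m$ cubes, with $p=3^m$ and $\varepsilon=\frac12$. By (13) and (15), $0\le\hat c\le2^{-p}$. Put $\eta=2h\cdot2^{-p}$. Since $u\ge\frac12\mathbf 1$, equation (11) and Lemma 2 give $f(\chi(\theta))\succeq\chi(\theta-\eta)$ for $\eta\le\theta\le1$. The orbit of $\chi(\frac12)$ therefore satisfies $z(k)\succeq\chi(\frac12-k\eta)$ while $k\eta\le\frac14$. For these $k$, $y(k)\ge\frac18\Lambda\mathbf 1\ge\frac1{16}\mathbf 1$. $\square$

**Remark 2.** Exponents of the form $2^{-j}$ are known for one-way chains of critical populations [11], [12]. Those systems are reducible, and every stage contributes a critical eigenvalue. In Theorem 3 both layers are complete graphs, and the critical eigenvalue is simple.

## V. Analysis of undirected networks

The construction above passes signals in one direction. With symmetric rates, each stage also acts back on the preceding one. This feedback can be arranged to change the leading coefficients while preserving the orders.

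**Theorem 4.** *Let $m\ge0$ and $n=3m+2$. There are networks with symmetric positive $B^1,B^2$, and with all healing rates except $\delta_1^2$ equal to $1$, which satisfy Assumptions 1–3 for $0<h\le1/14$ and have order $p=2^{m+1}$. Both signs of $\mu_p$ occur.*

*Proof:* Keep $\varepsilon,\Lambda,\kappa,\xi$ as in Section IV. Put $b_0=e_1-e_2$ and $a_{m+1}=\mathbf 0$. For $1\le j\le m$, put

$$a_j=e_{3j}-e_{3j+1},\qquad b_j=2e_{3j+2}-e_{3j}-e_{3j+1}.$$

The symmetric matrix $C=\kappa\sum_{j=1}^m(a_jb_{j-1}^\top+b_{j-1}a_j^\top)$ satisfies (7). The entries of $Au$ are:

- $\xi\pm\kappa\hat a_1$ at nodes $1$ and $2$;
- $\xi-\kappa\hat a_{j+1}\pm\kappa\hat b_{j-1}$ at nodes $3j$ and $3j+1$;
- $\xi+2\kappa\hat a_{j+1}$ at node $3j+2$.

They all tend to $1$ as $\theta\to0$, and $\sigma'(1)=-\sigma''(1)=\frac14$. By (9) and the mean value theorem, for $1\le j\le m$,

$$\begin{aligned}\hat a_j&=\big(\tfrac\kappa2+o(1)\big)\hat b_{j-1},\\ \hat b_0&=\big(\tfrac\varepsilon4+o(1)\big)\theta+\big(\tfrac\kappa2+o(1)\big)\hat a_1,\\ \hat b_j&=\big(\tfrac{\kappa^2}4+o(1)\big)\hat b_{j-1}^{\,2}+\big(\tfrac{3\kappa}2+o(1)\big)\hat a_{j+1}.\end{aligned}$$

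Substitute the first relation into the other two. Since $3\kappa^2/4<1$, induction shows that $\hat b_j/\theta^{2^j}$ has a positive limit.

Let $b=b_m$, $q=2^m$ and $\tau=\pm\kappa$. Define

$$D^1=I,\quad B^1=A,\quad D^2=\Lambda^{-2},\quad B^2=\Lambda^{-1}(A-\tau bb^\top)\Lambda^{-1}.$$

As before, both reproduction numbers equal $2$, $\bar x=\frac12\mathbf 1$ and $M_2\Lambda\mathbf 1=\mathbf 0$. The healing rates are at most $4$ and the row sums of $B^1+B^2$ are at most $10$, so Assumptions 1–3 hold. Moreover,

$$g(\chi(\theta))=(\mathbf 0,-\tau\theta\hat b\,S_\theta\Lambda^{-1}b)=(\mathbf 0,O(\theta^{q+1})).$$

This is all that the proof of (12) used. Hence $\psi(t)=b^\top\tilde x(t)$ vanishes to order exactly $q$.

Along the branch, put $S=S(\gamma(t))$, $L=S^{-1}-A$ and $W=S^{-1}\Lambda^2$. Let $\omega$ be the positive multiple of $\Lambda^{-1}w(t)$ of the form $\tilde x+\zeta$ with $\zeta\perp\tilde x$. The branch equations become $L\tilde x=\mathbf 0$ and $(L+\tau bb^\top)\omega=\mu W\omega$. Since $L$ is symmetric,

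$$\mu\,\tilde x^\top W\omega=\tau\psi\,b^\top\omega,\qquad L\zeta=\mu W\omega-\tau(b^\top\omega)\,b.\tag{16}$$

Here $\tilde x^\top W\omega$ has a positive limit as $t\to0$, so the first identity gives $|\mu|\le o(1)\,|b^\top\omega|$.

At $t=0$, the matrix $L$ acts as $2I-C$ on $\mathbf 1^\perp$, and $\|C\|_2\le\frac12$. Thus $\|L\zeta\|_2\ge\|\zeta\|_2$ for small $t$. As $\|b\|_2^2\le6$, the second identity in (16) gives

$$|b^\top\zeta|\le(6\kappa+o(1))\,|b^\top\omega|\le\tfrac12|b^\top\omega|.$$

Since $b^\top\omega=\psi+b^\top\zeta$, the ratio $b^\top\omega/\psi$ lies in $[\frac23,2]$ for small $t\neq0$. By (16), $\mu/(\tau\psi^2)$ stays between two positive constants. Hence $p=2q$, and $\mu_p$ has the sign of $\tau$. $\square$

The case $m=0$ shows that Theorem 2 is sharp on two nodes: $p_2=2$.

## VI. Deciding stability is equivalent to PosSLP

A straight-line program is a sequence $N_0=1,N_1,\dots,N_m$ in which each later term is specified as the sum, difference or product of two earlier ones. PosSLP is the problem of deciding whether $N_m>0$. It lies in the counting hierarchy and is at least as hard as the sum-of-square-roots problem [16]. It is not known to be in NP.

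**Theorem 5.** *Consider the problem whose input is a system (1) with rational parameters satisfying Assumptions 1 and 2, together with $\bar x$, assumed rational, and which asks whether $E$ is asymptotically stable. This problem is equivalent to PosSLP under polynomial-time many-one reductions. It remains PosSLP-hard when $D^1=D^2=I$, $\bar x=\frac12\mathbf 1$ and all rates have $O(\log n)$ bits.*

The layering of circuits in the hardness proof follows Etessami and Yannakakis [17]. Using Newton's iteration to turn an algebraic power series into a small circuit is also a known device; see [18].

*Proof: Hardness.* Given a program, append two steps that replace its output $N$ by $2N-1$. We may thus assume that $N_m\ne0$. Take $\varepsilon=\frac12$ and $h=1/14$. We build signals $c_{j,i}$, for $0\le i\le j\le m$, such that

$$\hat c_{j,i}=\alpha_jN_i\,\theta^{2^j}+O(\theta^{2^j+1}),\qquad\alpha_j>0.\tag{17}$$

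Start with $c_{0,0}=c_0$. For $i<j$, put $c_{j,i}=c_{j-1,i}*c_{j-1,0}$. For $i=j$, put

$$c_{j,j}=\begin{cases}c_{j-1,a}*c_{j-1,b}&\text{if }N_j=N_aN_b,\\(c_{j-1,a}\pm c_{j-1,b})*c_{j-1,0}&\text{if }N_j=N_a\pm N_b.\end{cases}$$

By (14), equation (17) holds with $\alpha_j=\kappa\alpha_{j-1}^2/4$.

The construction uses $n=2+3m(m+3)/2$ nodes. The entries of $C$ are integer multiples of $\kappa$ of modulus at most $3\kappa$, so (7) holds and the rates have $O(\log n)$ bits. Take $c=c_{m,m}$ in (10). By Lemma 3 and Theorem 1, $E$ is asymptotically stable if, and only if, $N_m>0$.

*Membership.* The number $\rho(I+hM_2)$ is less than, equal to, or greater than $1$ according as some $w\ge\mathbf 1$ satisfies $M_2w\le-\mathbf 1$, $M_2w=\mathbf 0$, or $M_2w\ge\mathbf 1$. Linear programming distinguishes these cases, and the first and third are settled by linearization.

In the second case, compute rational $v,\bar w$. Starting from $U_0$, iterate

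$$U_{j+1}=U_j-\partial_UH(U_j,t)^{-1}H(U_j,t).$$

Each $U_j$ is a rational function of $t$ with value $U_0$ at $t=0$. By Taylor's formula and the invertibility of (2), $U_j-U=O(t^{2^j})$.

Keep numerators and denominators separately, and compute determinants and adjugates without division [19]. Each iteration then takes polynomially many ring operations. After $2n$ iterations we have a program of polynomial length, with inputs $1$ and $t$, for polynomials $P,Q\in\mathbb Z[t]$ such that $Q(0)\ne0$ and $P/Q=\mu+O(t^{4^n})$. Extend it to compute

$$F=(P-t^{3^n}Q)\,Q=Q^2\big(\mu-t^{3^n}+O(t^{4^n})\big).$$

By Theorem 2, either $p<3^n$ or $\mu\equiv0$. Hence $F\ne0$. By Theorem 1, its lowest nonzero coefficient is positive exactly when $E$ is asymptotically stable.

Let $m$ be the length of the program for $F$. By induction on the steps, the moduli of the coefficients of $F$ sum to at most $2^{2^m}$. They are integers, so the lowest nonzero one has the sign of $F(t_0)$, where $t_0=2^{-2^{m+1}}$. Compute $1/t_0$ by repeated squaring, and evaluate $F(t_0)$ as a fraction with a positive denominator. The program for its numerator is the required instance of PosSLP. $\square$

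## VII. Numerical Examples

The following examples are computed exactly, with $h=1/14$. In the first two, $n=2$, $D^1=I$ and $B^1=\mathbf 1\mathbf 1^\top$, so that $\bar x=\frac12\mathbf 1$. In both we may take $\bar w=(1,2)^\top$, and (4) gives $\bar w+\tilde x'(0)=(-\frac14,\frac14)^\top$.

For the first example, let

$$D^2=I,\qquad B^2=\begin{bmatrix}3/2&1/4\\3&1/2\end{bmatrix}.$$

Assumptions 1–3 hold, $v=\frac18(6,1)^\top$, and (4) gives $\mu'(0)=-\frac14$. By Theorem 1, $E$ is unstable. Thus the condition $\rho(I+hM_2)\le1$ of [1, Theorem 4] must be made strict. (We read that condition with the factor $h$ on $B^2$, as in its proof.)

For the second example, let

$$D^2=\operatorname{diag}(4,1),\qquad B^2=\begin{bmatrix}2&3\\3&1/2\end{bmatrix},\qquad v=\tfrac15(1,2)^\top.$$

On the branch, the equation for virus 1 forces $S=\operatorname{diag}(\frac12+d,\frac12-d)$, where $d=t/4+O(t^2)$. The equation for virus 2 gives

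$$0=\det(SB^2-D^2+\mu I)=8d^2-\tfrac{15}4\mu+\tfrac32d\mu+\mu^2.$$

Hence $\mu=\frac2{15}t^2+O(t^3)$. Orbits starting near $E$ with $y(0)\ne\mathbf 0$ satisfy $y(k)\sim(4hk/15)^{-1/2}\,\bar w$.

For the third example, take $m=4$ in Corollary 1, which gives a network on $14$ nodes. Whenever both viruses are initially present, virus 2 dies out like $k^{-1/81}$. From the state $\chi(\frac12)$, it still infects at least one sixteenth of every node after $10^{24}$ steps.

## VIII. Conclusion

We classified the local behavior of the discrete-time networked bivirus SIS model at the invasion threshold. When the invading virus dies out, it does so like $k^{-1/p}$. Every positive integer $p$ occurs, and $\Theta(\log p)$ nodes are necessary and sufficient. Exponentially large orders persist on weighted undirected networks with one exceptional healing rate. For rational data that include the equilibrium, deciding asymptotic stability is equivalent to PosSLP.

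Our bounds place the exponential growth rate of $p_n$ between $3^{1/3}$ and $3$, and do not determine it. Other open problems are the largest order on unweighted graphs, and the complexity of stability when $\bar x$ is irrational.
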